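# Almost-Everywhere Resilient Constrained Scalar Optimization on Bounded-Degree Graphs with Order-Optimal Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the minimization of a sum of $n$ private convex functions of a constrained scalar variable in a synchronous network with up to $F$ arbitrarily placed adversaries. On complete graphs with enough agents, the regular agents can agree on a point between the extreme minimizers of the sums of $n-2F$ regular objectives. Assuming that the relevant minimizer sets are nonempty and bounded, we obtain almost the same guarantee with bounded degree. For every $\gamma>0$ and $\Delta\ge\Delta_0(\gamma)$, there is a graph of maximum degree at most $\Delta$ on which all but $O_\gamma(F/\Delta)$ regular agents converge to a common point bounded by minimizers of sums of $n-2F-O_\gamma(F/\Delta)$ regular objectives. This holds for $F\le(1/2-\gamma)n$ if adversaries must broadcast, and for $F\le(1/3-\gamma)n$ if they are Byzantine. Both losses have optimal order among deterministic algorithms. The number of reals that an agent stores and sends per round does not depend on $n$.**

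## I. Introduction

In distributed optimization, each agent of a network knows one term of a sum, and the agents try to minimize the whole sum by exchanging messages with their neighbors. We consider the constrained problem

$$\min_{x\in X}\sum_{i=1}^n f_i(x),\qquad X\subseteq\mathbb R. \tag{1}$$

When up to $F$ unknown agents are adversarial, the natural target is

$$\min_{x\in X}\sum_{i\in V_r} f_i(x), \tag{2}$$

where $V_r$ is the set of regular agents. Problem (2) cannot be solved exactly unless the objectives are redundant [1]. To measure the quality of an approximate solution, fix an integer $q$, let $V_\Omega=\{\Omega\subseteq V_r:|\Omega|=q\}$, and put

$$x_m=\min\bigcup_{\Omega\in V_\Omega}\operatorname*{argmin}_{x\in X}\sum_{i\in\Omega}f_i(x),\qquad x_M=\max\bigcup_{\Omega\in V_\Omega}\operatorname*{argmin}_{x\in X}\sum_{i\in\Omega}f_i(x). \tag{3}$$

The interval $[x_m,x_M]$ can only shrink as $q$ grows, because a sum of $q+1$ objectives is proportional to the total of its $q$-term subsums.

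Kaheni, Usai and Franceschelli [2, Theorem 1] obtain convergence to a point of this interval with $q=n-2F$. They assume a complete graph, $n\ge4F+1$, and continuous bounded gradients. For unconstrained problems on complete graphs with $n>3F$, the trimmed-gradient method of Su and Vaidya [3], [4] yields $q=|V_r|-F$. On robust incomplete graphs, the local filtering of [5] guarantees the interval with $q=1$. Penalty and clipping methods [6], [7], [8] apply to sparse graphs, but their guarantees are additive error bounds that depend on the size or heterogeneity of the gradients.

How much of the guarantee of [2] survives if every agent has a bounded number of neighbors and $F$ is a constant fraction of $n$?

The adversaries can then surround some regular agents, so a few exceptions must be allowed, as in the almost-everywhere agreement of Dwork, Peleg, Pippenger and Upfal [9]. For a small enough fraction of adversaries, some guarantee already follows by running [3] over the routing schemes of Upfal [10] or of Bafna and Minzer [11]. That approach counts every poorly connected agent as a further adversary, and each agent must handle $\Omega(n)$ values per iteration. We instead aggregate the gradients inside the network. Such aggregation has recently been studied for randomized gossip on complete graphs [12] and for crash and omission faults [13].

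For scalar convex objectives and synchronous communication, our contributions are as follows.

- On suitably designed graphs of sufficiently large constant degree $\Delta$, we obtain $q=|V_r|-F-O(F/\Delta)$ with $O(F/\Delta)$ exceptional agents. The fraction of adversaries may be any constant below $1/2$ (broadcast) or $1/3$ (Byzantine). Continuity and boundedness of the gradients are not needed.
- Each agent stores and sends a number of reals independent of $n$. For strongly convex objectives on a bounded $X$, the number of rounds is polylogarithmic in $n$ and in the inverse accuracy.
- On any given expander, with $F/n$ small enough, we obtain losses $O(F)$ using one real per link and round.
- We prove that deterministic algorithms must lose $\Omega(\lfloor F/\Delta\rfloor)$, both in $q$ and in the number of exceptional agents, on every graph of average degree $\Delta$ in the above parameter range.

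We borrow several tools. Trimming gradients comes from [3], and sign-based consensus from [6], [14]. Exponential potentials are standard in load balancing [15]. Pruning an expander and decoding over all its paths are due to Upfal [10], random committees to Bracha [16], and Upfal's scheme is used inside small groups in [11]. The new step is to compute a trimmed mean with sign dynamics so that all damage done by faulty relays amounts to a small shift of the trimming window, whatever the scale of the gradients.

## II. Preliminaries

Graphs are undirected. For disjoint vertex sets $S,S'$, let $c(S,S')$ be the number of edges between them, and let $\partial S$ be the number of edges leaving $S$. We write $P_I$ for the projection onto an interval $I$, $|I|$ for its length, and $t_+=\max\{t,0\}$. We set $\operatorname{sgn}0=0$. The *majority* of a list is the value that fills more than half of it, or a default value if there is none.

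*Definition 1:* Let $\kappa$ be a positive integer. A graph on $N\ge2$ vertices with maximum degree at most $D$ is a *$(D,\kappa)$-expander* if $\partial S\ge(D/\kappa)|S|$ whenever $|S|\le3N/4$.

*Lemma 1 ([17]):* There are absolute constants $D_0,\kappa_0$ such that a $(D_0,\kappa_0)$-expander on $N$ vertices exists for every $N\ge2$. ■

Indeed, [17] gives 4-regular graphs with a uniform spectral gap for all large $N$, and paths cover the remaining sizes.

*Lemma 2 ([18]):* Consider $m$ pairwise linked synchronous processes, fewer than $m/3$ of which are Byzantine. There is a deterministic protocol after which all correct processes hold the same list of $m$ values, in which the entry of each correct process is its input. The numbers of rounds and of transmitted values depend only on $m$. ■

*Lemma 3 ([19, Theorems 1 and 4]):* Take independent samples, each without replacement, from a population in which a fraction $p$ is marked. Let $t$ be the total number of draws and $p<\vartheta<1$. The probability of at least $\vartheta t$ marked draws is at most $\exp(-t\,\mathrm{KL}(\vartheta\|p))$, where

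$$\mathrm{KL}(\vartheta\|p)=\vartheta\ln\frac\vartheta p+(1-\vartheta)\ln\frac{1-\vartheta}{1-p}.\qquad■$$

## III. Problem statement and main results

The agents $V=\{1,\dots,n\}$, $n\ge2$, are the vertices of a graph $G$. An unknown set $V_a=V\setminus V_r$ of at most $F$ agents is adversarial. Adversaries may collude, and they know the graph, the algorithm and all data.

In the *malicious model*, every agent sends the same packet to all its neighbors in each round, and we set $\theta=1/2$. In the *Byzantine model*, packets may differ between neighbors, and we set $\theta=1/3$. Missing or malformed values are replaced by zero.

*Assumption 1:* $X$ is a nonempty closed interval. For $i\in V_r$, the function $f_i:\mathbb R\to\mathbb R$ is convex, and agent $i$ can evaluate a fixed selection $d_i(x)$ of its subgradients. ■

*Assumption 2:* For the value of $q$ under consideration, the minimizer sets in (3) are nonempty and bounded. ■

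Assumption 2 makes (3) well defined. It holds automatically when $X$ is bounded.

*Assumption 3:* Communication proceeds in synchronous rounds. Each agent knows $n$, $F$, $X$, the parameters of the algorithm and its own role in it, and can tell which neighbor sent each packet. ■

*Definition 2:* An algorithm has *loss $E$* if the following holds with $q=|V_r|-F-E$, under Assumptions 1–3 and for every behavior of the adversaries. The states $x_i(k)$ of all but at most $E$ regular agents converge to a common limit $\bar x$, and $x_m\le\bar x\le x_M$.

*Theorem 1:* Fix either adversary model and $0<\gamma<\theta$. There are constants $C,\Delta_0$, depending only on $\gamma$ and the model, with the following property. For all $n$ and $\Delta\ge\Delta_0$ there is a graph on $V$ of maximum degree at most $\Delta$ on which, for every $F\le(\theta-\gamma)n$, a deterministic algorithm has loss

$$E=\lfloor CF/\Delta\rfloor .$$

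Moreover:

1. Besides loop counters, each agent stores, and sends per round, a number of reals bounded in terms of $\gamma$ and $\Delta$.
2. The first $k$ iterations take $O_{\gamma,\Delta}\big(k^2(k+\log n)\log^2n\big)$ rounds.
3. Suppose also that $X$ is bounded and that, on $X$, the regular objectives are $\rho$-strongly convex with $|d_i|\le L$. Then, for $k\ge1$ with $2^k\ge L$, every non-exceptional regular agent satisfies

$$x_m-(6|X|+3/\rho)\,2^{-k}\le x_i(k)\le x_M. \tag{4}$$

■

Take $\gamma=1/12$ and $\Delta>\max\{\Delta_0,CF\}$. Then $E=0$, so the guarantee of [2, Theorem 1] holds in its whole range $n\ge4F+1$ on a graph of degree $O(F+1)$, even for Byzantine adversaries and nonsmooth objectives. For $0<\varepsilon<1$, degree $O_\gamma(1/\varepsilon)$ gives $q\ge n-(2+\varepsilon)F$, however large $n$ and $F$ are.

The graph of Theorem 1 is obtained by a probabilistic argument, and the bound in item 1 grows at least exponentially with $\Delta$. The next result has a larger loss, but needs no special graph and uses short messages.

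*Theorem 2:* Let $G$ be any $(D,\kappa)$-expander and let $n>(2+1560\kappa)F$. In the Byzantine model there is a deterministic algorithm with loss $780\kappa F$ that sends one real per link and round. Its first $k$ iterations take $O(\kappa^2k^2(k+\log n)\log^2n)$ rounds, and item 3 of Theorem 1 holds for it. ■

*Theorem 3:* Let $G$ have average degree at most $\Delta$, where $\Delta\ge1$. Put $j=\lfloor F/\Delta\rfloor$ and $X=[0,1]$, and fix $1\le q\le n-F$ and either adversary model. Suppose that, for all linear objectives and every set of exactly $F$ adversaries, a deterministic algorithm makes all but at most $\ell$ regular agents converge to points of $[x_m,x_M]$.

1. If $n>2F+j+2\ell$, then $q\le n-2F-j$.
2. If $q>j$, then $\ell\ge j/2$.

In particular, if $n\ge2F+3j$, no deterministic algorithm has loss below $j$. ■

The condition $n\ge2F+3j$ holds in the range of Theorem 1 once $\Delta\ge1/\gamma$. The optimal loss there is therefore $\Theta_\gamma(F/\Delta)$ for $F\ge\Delta$.

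*Corollary 1:* In Theorem 1 or 2, suppose that the sum over every $\Omega\in V_\Omega$ has the same minimizers on $X$ as (2). Then $\bar x$ solves (2).

*Proof:* The solution set of (2) is an interval, and by hypothesis its endpoints are $x_m$ and $x_M$. ■

## IV. Proofs of Theorems 1–3

We first work in an *auxiliary network* that separates false data from faulty relaying. It consists of the $n$ agents and $n$ *processors*, also indexed by $V$. Agent $i$ is linked only to processor $i$, and the processors are linked by a $(D,\kappa)$-expander $H$. At most $F$ agents and at most $\beta$ processors are Byzantine. We fix an integer $E$ with

$$E\ge780\kappa\beta,\qquad n>2F+2E, \tag{5}$$

and put

$$h=D/\kappa,\qquad \nu=130\kappa\beta,\qquad K=F+3\nu,\qquad J=n-2K.$$

Then $6\nu\le E$, $J>6\nu$ and $\kappa\beta\le n/1024$. Lemmas 4–8 show that Algorithm 1 below has loss $E$ in this network. Afterwards we let the agents emulate the processors with $\beta=O(F/\Delta)$.

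We may assume that $X$ is not a single point. Let $\xi$ be an increasing homeomorphism from $[0,1]$ onto the closure of $X$ in $[-\infty,\infty]$, affine if $X$ is bounded. Define the nondecreasing functions

$$g_i(u)=\begin{cases}-\infty,&u\le0,\\ d_i(\xi(u)),&0<u<1,\\ +\infty,&u\ge1.\end{cases}$$

Let $u_m=\xi^{-1}(x_m)$ and $u_M=\xi^{-1}(x_M)$. By the subgradient inequality, every $\Omega\in V_\Omega$ satisfies

$$\sum_{i\in\Omega}g_i(u)<0\ \text{ for }u<u_m,\qquad \sum_{i\in\Omega}g_i(u)>0\ \text{ for }u>u_M. \tag{6}$$

The processors run four routines together. Each call has its own working variables and a duration fixed in advance.

**Bal$(r,r')$** acts on values $z_v$. It performs $\lceil\log_2(r/r')\rceil$ *passes*, with parameters $r,r/2,r/4,\dots$. A pass with parameter $r$ consists of $t_0=\lceil512\kappa^2\ln(12n^2)\rceil$ rounds of

$$z_v\leftarrow z_v+\delta\sum_{w\sim v}\operatorname{sgn}(z_w-z_v),\qquad \delta=\frac{r}{64\kappa D\ln(12n^2)}, \tag{7}$$

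where $z_w$ is the value received from the neighbor $w$ in $H$.

**Sum$(w,\epsilon)$** takes inputs $w_v\in[0,1]$. It sets $z_v=w_v$, runs Bal$(1,\epsilon/n)$, and returns $nP_{[0,1]}[z_v]$.

**Search$(I,\eta)$** uses a rule that produces votes $\sigma_v\in\{-1,1\}$ from the current values $z_v$. It starts with every $z_v$ at the midpoint of $I$ and with $r=|I|$. While $1.1r>\eta$, it obtains the votes, adds $\sigma_vr/2$ to $z_v$, runs Bal$(1.1r,0.075r)$, and replaces $r$ by $0.75r$. It returns $z_v$.

**Trim$(y,\Lambda,\tau)$** takes inputs $y_v\in[-\Lambda,\Lambda]$ and sets $\eta=\tau/(9n)$. It has three steps.

- Compute $b_v$ by Search$([-\Lambda,\Lambda],\eta)$. Processor $v$ votes $+1$ exactly when its output of Sum$(\mathbf 1[y>z],1/4)$ exceeds $K+2\nu+1/2$. Compute $-a_v$ in the same way from $-y$.
- Set $w_v=P_{[0,1]}[(y_v-a_v)/(b_v-a_v)]$ if $a_v<b_v$, and $w_v=0$ otherwise. Let $\hat S_v$ be the output of Sum$(w,\eta/\Lambda)$.
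- Return $b_v$ and $\hat g_v=a_v+(b_v-a_v)(\hat S_v-K)/J$.

---

**Algorithm 1: Resilient constrained optimization by sign dynamics**

1. Initialize $\omega_v=0$ and $x_i(0)\in X$.
2. For $k=1,2,\dots$, set $\tau=2^{-k}$ and $\Lambda=2^{k+1}$, and perform Steps 3–5.
3. Compute $z_v$ by Search$([0,1],\tau)$ with the following voting rule. Processor $i$ sends its current $z_i$ to agent $i$, which replies $y_i=P_{[-\Lambda,\Lambda]}[g_i(z_i)]$. Replies outside $[-\Lambda,\Lambda]$ are replaced by zero. The processors run Trim$(y,\Lambda,\tau)$, and $v$ votes $+1$ exactly when $\hat g_v<-\tau$ and $b_v\le\Lambda-1$.
4. Set $\omega_v\leftarrow\max\{\omega_v,z_v-\tau\}$, run Bal$(2\tau,\tau)$ on $\omega$, and set $\omega_v\leftarrow\omega_v-2\tau$.
5. Processor $i$ sends $\omega_i$ to agent $i$, which sets $x_i(k)=\xi(P_{[0,1]}[\omega_i])$. If this value is infinite, the agent keeps its previous state.

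---

We begin by finding a large set of processors on which the correct links dominate.

*Lemma 4:* In a $(D,\kappa)$-expander on $N$ vertices, let $B$ be a set with $\kappa|B|\le N/8$. There is a set $U=U(B)$, disjoint from $B$, whose complement $R$ satisfies $|R|\le2\kappa|B|$ and $\partial R\le2D|B|$, and such that

$$c(S,U\setminus S)-c(S,R)\ge\tfrac h2|S|\quad\text{for all }S\subseteq U\text{ with }|S|\le N/2. \tag{8}$$

*Proof:* Let $R$ minimize $\partial R-\frac h2|R|$ among the supersets of $B$ of size at most $3N/4$. Then

$$\tfrac h2|R|\le\partial R-\tfrac h2|R|\le\partial B\le D|B|.$$

This gives both bounds on $R$, and in particular $|R|\le N/4$. For $S$ as in (8), the set $R\cup S$ is therefore a competitor. Hence $\partial(R\cup S)-\partial R\ge\frac h2|S|$, which is (8). ■

We call $U(B)$ the *core*. In Lemmas 5–8, $U$ is the core of $H$ for the set of Byzantine processors, and $R=V\setminus U$. The *mean* and the *spread* (maximum minus minimum) of a variable are taken over $U$. Messages from $R$ are treated as arbitrary.

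*Lemma 5:* If the initial spread is at most $r$, then Bal$(r,r')$ ends with spread at most $r'$, and it changes the mean by at most $128\kappa\beta r/n\le r/8$. Consequently, whatever numbers $w_v\in[0,1]$ are attributed to $v\in R$, each output of Sum$(w,\epsilon)$ in $U$ is within $\nu+\epsilon$ of $\sum_{v\in V}w_v$.

*Proof:* Consider one pass with parameter $r$ and initial spread at most $r$. Put

$$\lambda=\frac{2\ln(12n^2)}r,\qquad \chi=\frac{\lambda\delta h}8=\frac1{256\kappa^2},\qquad \Phi_\pm=\sum_{v\in U}e^{\pm\lambda z_v}.$$

Then $t_0=\lceil\lambda r/\chi\rceil$.

Fix a round. Let $s_v$ be the sum of signs in (7), let $\mu$ be a median of the core values, and let $S_t=\{v\in U:z_v>t\}$. Edges inside $S_t$ cancel, so

$$\sum_{v\in S_t}s_v\le-c(S_t,U\setminus S_t)+c(S_t,R).$$

The right side is always at most $2D\beta$. For $t\ge\mu$ it is at most $-\frac h2|S_t|$, by (8). Integrating against $\lambda e^{\lambda t}\,dt$ gives

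$$\sum_{v\in U}e^{\lambda z_v}s_v\le2D\beta e^{\lambda\mu}-\frac h2\sum_{v\in U}\big(e^{\lambda z_v}-e^{\lambda\mu}\big)_+. \tag{9}$$

At least $n/4$ core values are at least $\mu$. So the first term on the right is at most $8D\beta\Phi_+/n\le h\Phi_+/32$. If $\Phi_+\ge2ne^{\lambda\mu}$, the last sum is at least $\Phi_+/2$.

We have $|\lambda\delta s_v|\le\lambda\delta D\le1$ and $(\lambda\delta D)^2=\lambda\delta h/32$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we find that $\ln\Phi_+$ increases by at most $\chi/2$ in the round. It decreases by at least $3\chi/2$ if $\Phi_+\ge2ne^{\lambda\mu}$. By symmetry the same holds for $\Phi_-$, with the condition $\Phi_-\ge2ne^{-\lambda\mu}$.

Thus $\Psi=\ln(\Phi_+\Phi_-)$ increases by at most $\chi$ per round, and decreases by at least $\chi$ whenever $\Psi\ge\ln(4n^2)$. Initially $\Psi\le\lambda r+2\ln n$. After $t_0$ rounds, therefore,

$$\Psi\le\max\{2\ln n,\ \ln(4n^2)+\chi\}\le\ln(12n^2).$$

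The spread is at most $\Psi/\lambda\le r/2$.

In each round $|\sum_{v\in U}s_v|\le\partial R\le2D\beta$, so the mean moves by at most $4\delta D\beta/n$. Since $t_0\delta\le2\lambda r\delta/\chi=16r/h$, the pass moves it by at most $64\kappa\beta r/n$. Summing over the passes proves the first claim.

For the second claim, $n$ times the core mean of $w$ differs from $\sum_Vw_v$ by at most $|R|\le2\kappa\beta$. Balancing adds an error of at most $128\kappa\beta+\epsilon$, and the projection cannot increase the error. ■

The next lemma shows that bisection does not require agreement on the votes.

*Lemma 6:* Let $[p,p']\subseteq I$. Suppose that all core votes are $+1$ whenever all core values are below $p$, and $-1$ whenever all core values are above $p'$. Then all core outputs of Search$(I,\eta)$ lie within $\eta$ of a common point of $[p,p']$.

*Proof:* We claim that, whenever the loop condition is tested, the spread is at most $r/10$ and the mean is within $r$ of $[p,p']$. This is true initially.

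If the mean is farther than $r/10$ from $[p,p']$, all core votes point toward that interval, and the step leaves the mean within $r/2$ of it. Otherwise the step leaves the mean within $0.6r$ of it. In both cases the spread is then at most $1.1r$. By Lemma 5, balancing reduces the spread to at most $0.075r$ and leaves the distance at most $0.6r+1.1r/8<0.75r$. This proves the claim. At termination $1.1r\le\eta$, which gives the result. ■

*Lemma 7:* Attribute arbitrary inputs in $[-\Lambda,\Lambda]$ to the processors in $R$, and sort all inputs as $y_{[1]}\ge\dots\ge y_{[n]}$. Let $\underline y$ and $\overline y$ be the averages of the $q$ smallest and the $q$ largest entries of $(y_i)_{i\in V_r}$. There is a number $b\in[y_{[K+3\nu+1]},y_{[K+\nu+1]}]$ such that the outputs of Trim$(y,\Lambda,\tau)$ satisfy

$$|b_v-b|\le\eta,\qquad \underline y-\tau\le\hat g_v\le\overline y+\tau\qquad(v\in U).$$

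*Proof:* *Thresholds.* In the search for $b_v$, attribute to each processor of $R$ the indicator computed with the threshold of some core processor. If all core thresholds are below $y_{[K+3\nu+1]}$, at least $K+3\nu+1$ indicators equal one. If all are above $y_{[K+\nu+1]}$, at most $K+\nu$ do. The counting error is at most $\nu+1/4$ by Lemma 5, so Lemma 6 provides $b$.

In the same way, all core values $a_v$ are within $\eta$ of some $a\in[y_{[n-K-\nu]},y_{[n-K-3\nu]}]$. Since $J>6\nu$, we have $a\le b$. With $A(t)=|\{v\in V:y_v>t\}|$, it follows that

$$\begin{aligned}A(t)-K&\ge J-3\nu&&\text{for }t<a,\\ \nu<A(t)-K&<J-\nu&&\text{for }a\le t<b,\\ A(t)-K&\le3\nu&&\text{for }t\ge b.\end{aligned} \tag{10}$$

*The computed value.* For $v\in R$, define $w_v$ as in Trim but with the thresholds $a,b$. For $v\in U$,

$$(b_v-a_v)_+w_v=\min\{(y_v-a_v)_+,(b_v-a_v)_+\}.$$

Hence, for every $v\in V$, the number $(b-a)w_v$ is within $4\eta$ of $\min\{(y_v-a)_+,b-a\}$. These minima add up to $\int_a^bA(t)\,dt$.

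Fix $v\in U$. By Lemma 5, $\hat S_v=\sum_{v'\in V}w_{v'}+\zeta+\zeta'$ with $|\zeta|\le\nu$ and $|\zeta'|\le\eta/\Lambda$. Put

$$T=a+\frac1J\int_a^b\big(A(t)-K+\zeta\big)\,dt.$$

Since $|\hat S_v-K|\le n$, $J\ge1$ and $b-a\le2\Lambda$,

$$|\hat g_v-T|\le\eta+2n\eta+4n\eta+2\eta\le\tau.$$

*The error as a shift of ranks.* Write $T=-\Lambda+J^{-1}\int_{-\Lambda}^\Lambda\psi(t)\,dt$, where $\psi$ equals $J$, $A(t)-K+\zeta$ and $0$ on the three ranges of (10). In each range, (10) gives

$$P_{[0,J]}[A(t)-K-3\nu]\le\psi(t)\le P_{[0,J]}[A(t)-K+3\nu].$$

For an integer $0\le l\le n-J$, the quantity $P_{[0,J]}[A(t)-l]$ counts the entries of ranks $l+1,\dots,l+J$ that exceed $t$. Integration therefore yields

$$\frac1J\sum_{l=F+6\nu+1}^{n-F}y_{[l]}\ \le\ T\ \le\ \frac1J\sum_{l=F+1}^{n-F-6\nu}y_{[l]}. \tag{11}$$

Let $\phi=|V_a|\le F$. The average on the right does not decrease if its range is changed to $\phi+1,\dots,n-F-E$, because this adds larger entries and removes smaller ones. The new range has $q$ elements, and $y_{[\phi+l]}$ is at most the $l$th largest regular entry. Thus $T\le\overline y$. The bound $T\ge\underline y$ is symmetric. ■

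*Lemma 8:* Under (5), Algorithm 1 has loss $E$ in the auxiliary network and satisfies item 3 of Theorem 1. Its first $k$ iterations take $O(\kappa^2k^2(k+\log n)\log^2n)$ rounds.

*Proof:* The exceptional agents are those of $V_r\cap R$. There are at most $2\kappa\beta\le E$ of them.

Consider one vote in Step 3 of iteration $k$. To each $i\in V_r\cap R$, attribute the input that agent $i$ would give if queried at the value of some core processor. Then every regular entry has the form $y_i=P_{[-\Lambda,\Lambda]}[g_i(u_i)]$, where $u_i$ is a core value.

*Votes to the right of $u_M$.* Suppose that the smallest core value $u$ exceeds $u_M$, and let $v\in U$. If $b_v>\Lambda-1$, then $v$ votes $-1$. Otherwise Lemma 7 gives $b<\Lambda$, so at most $K+3\nu\le F+E$ entries equal $\Lambda$. The $q$ smallest regular entries are then below $\Lambda$, and so they satisfy $y_i\ge g_i(u_i)\ge g_i(u)$. By (6), $\underline y>0$. Hence $\hat g_v>-\tau$, and again $v$ votes $-1$.

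*Votes to the left of $u_m$.* Call $p$ *$k$-admissible* if $p=0$, or if $0<p<u_m$ and

$$|g_i(p)|\le2^k\quad(i\in V_r),\qquad \sum_{i\in\Omega}g_i(p)<-2q\tau\quad(\Omega\in V_\Omega).$$

By (6), every $p\in(0,u_m)$ is $k$-admissible for all large $k$.

Suppose that all core values are below a $k$-admissible $p$. The regular entries satisfy $y_i\le g_i(p)$ if $p>0$, and $y_i=-\Lambda$ if $p=0$. In both cases $\overline y<-2\tau$, so $\hat g_v<-\tau$. Also, $b$ is at most the largest regular entry, because $K+\nu+1>F$. Thus $b_v\le\Lambda/2+\eta\le\Lambda-1$, and every core vote is $+1$.

By Lemma 6, the outputs of Step 3 have spread at most $2\tau$ and, for every $k$-admissible $p$,

$$p-2\tau\le z_v-\tau\le u_M\qquad(v\in U). \tag{12}$$

*Convergence.* Let $\underline\omega(k)$ be the smallest core value of $\omega$ after iteration $k$. We show by induction that $\omega$ then has spread at most $2^{-k}$ and that its core values are at most $u_M$. Both statements hold for $k=0$.

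After the maximum is taken in Step 4, the spread is at most $2\tau$, and the core values are at most $u_M$ by (12). By Lemma 5, balancing reduces the spread to at most $\tau$ and leaves every core value within $5\tau/4$ of the previous mean. Subtracting $2\tau$ restores the upper bound $u_M$, which completes the induction. The same estimates give

$$\underline\omega(k)\ge\max\{\underline\omega(k-1),\ p-2\cdot2^{-k}\}-4\cdot2^{-k} \tag{13}$$

for every $k$-admissible $p$.

The sequence $\underline\omega(k)+4\sum_{l=1}^k2^{-l}$ is thus nondecreasing and bounded above. Hence all core values of $\omega$ converge to one limit $\bar u\le u_M$. By (13), $\bar u\ge0$ and $\bar u\ge p$ for every $p\in(0,u_m)$, so $\bar u\ge u_m$. By continuity of $\xi$, every agent in $V_r\cap U$ converges to $\bar x=\xi(\bar u)\in[x_m,x_M]$.

*Rate.* Under the hypotheses of item 3, strong convexity gives $\sum_{i\in\Omega}d_i(x)\le-q\rho(x_m-x)$ for interior points $x<x_m$ of $X$. So $p=\max\{0,u_m-3\tau/(\rho|X|)\}$ is $k$-admissible. Then (13) gives $p-6\tau\le\omega_v\le u_M$ on $U$, which implies (4).

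*Rounds.* A pass takes $O(\kappa^2\log n)$ rounds. Iteration $k$ calls Trim $O(k)$ times. Each call has $O(k+\log n)$ search steps of $O(\log n)$ passes each, followed by a sum with $O(k+\log n)$ passes. Adding over the iterations gives the stated bound. ■

It remains to build the processors out of the agents.

*Lemma 9:* For $0<p_0<\vartheta<1$ there is a constant $C_*\ge2$ with the following property. For all $n$ and all integers $m\ge C_*$, one can fill $n$ committees of $m$ seats from a set of $n$ members so that:

- each member holds exactly $m$ seats, possibly several in one committee;
- every set $A$ of at most $p_0n$ members holds $\vartheta m$ or more seats in at most $C_*|A|/m$ committees.

*Proof:* Choose independent uniform permutations $\pi_1,\dots,\pi_m$, and give seat $l$ of committee $v$ to $\pi_l(v)$.

The ratio $\mathrm{KL}(\vartheta\|p)/\ln(e/p)$ is positive and continuous on $(0,p_0]$, and tends to $\vartheta$ as $p\to0$. It is therefore at least some $c_0>0$. Choose $C_*\ge\max\{2,4/c_0\}$ so large that $1+\ln m\le c_0m/2$ for all $m\ge C_*$.

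Fix a size $1\le s\le p_0n$, and put $p=s/n$ and $t=\lfloor C_*s/m\rfloor+1$. We may assume $t\le n$. By Lemma 3, a given set of size $s$ holds at least $\vartheta m$ seats in each of $t$ given committees with probability at most $(e/p)^{-c_0tm}$. The number of choices is

$$\binom ns\binom nt\le(e/p)^s(me/p)^t\le(e/p)^{s+t(1+\ln m)}.$$

So the failure probability for size $s$ is at most $(e/p)^{s-c_0tm/2}\le e^{-s}$. Finally, $\sum_{s\ge1}e^{-s}<1$. ■

**Proof of Theorem 1:** Let $H$ be a $(D_0,\kappa_0)$-expander on $V$, and put $\alpha=1/(10\kappa_0)$. The agents emulate $n$ *helpers*, and the helpers emulate the $n$ processors. The first stage makes the fraction of faults small. The second divides their number by a factor of order $m$ while using degree only $O(m)$.

*Helpers from agents.* Apply Lemma 9 with $(p_0,\vartheta)=(\theta-\gamma,\theta)$, and call its constant $C_1$. Let each helper be a committee of $m_1=\lceil2C_1/\alpha\rceil$ seats held by agents. Call a helper *faulty* if adversaries hold at least $\theta m_1$ of its seats. There are at most $\alpha F/2$ faulty helpers.

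Consider any network on the agents and helpers with maximum degree $\Delta'$. Regard an agent as having one seat, held by itself. Form $G$ by joining the holders of any two seats that belong to the same node or to linked nodes. Its maximum degree is at most $m_1(m_1+1)(\Delta'+1)$.

Every seat keeps a copy of the state of its node. To send a message, all seats of the sender transmit it to all seats of the receiver, and each receiving seat takes the majority.

- In the malicious model, the message is a field of the broadcast packet, labeled by the sending seat and the receiving node. All regular receiving seats see the same list and obtain the same value.
- In the Byzantine model, the receiving seats also run the protocol of Lemma 2 on their values and adopt the majority of the resulting list.

By induction on the rounds, the regular seats of each non-faulty node share one state, and they receive every message from a non-faulty sender correctly. Thus $G$ emulates the given network, with the adversaries and the faulty helpers acting as Byzantine nodes.

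*Processors from helpers.* Apply Lemma 9 with $(p_0,\vartheta)=(\alpha/2,\alpha)$, and call its constant $C_2$. Let each processor be a committee of $m\ge C_2$ seats held by helpers. Call a processor *faulty* if faulty helpers hold at least $\alpha m$ of its seats. There are at most

$$\beta=\lfloor C_2F/m\rfloor$$

faulty processors. We use three kinds of links:

- the seats of each processor are linked by a $(D_0,\kappa_0)$-expander;
- seat $l$ of $v$ is linked to seat $l$ of $w$ whenever $v\sim w$ in $H$;
- agent $i$ is linked to every seat of processor $i$.

The resulting network of agents and helpers has maximum degree $\Delta'\le(2D_0+1)m$.

Inside a processor we use Upfal's decoding rule [10]. For every set $B$ of fewer than $\alpha m$ seats, fix a core $U(B)$ by Lemma 4. It omits fewer than $m/5$ seats.

For two such sets $B,B'$, the graph induced on $U(B)\cap U(B')$ is connected. Otherwise it has a component $S$ of size at most $m/2$, and every edge leaving $S$ ends outside $U(B)$ or outside $U(B')$. But (8) shows that each of these two kinds accounts for fewer than half of the edges leaving $S$.

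A seat sends a value to another seat along every simple path between them. The receiver looks for a set $B'$, with $|B'|<\alpha m$, such that both seats lie in $U(B')$ and all paths inside $U(B')$ delivered the same value. It accepts that value, or zero if there is no such set.

Suppose that the processor is not faulty, that $B$ is its true set of faulty seats, and that both seats lie in $U(B)$. Then $B'=B$ qualifies. For any qualifying $B'$, some path between the two seats lies in $U(B)\cap U(B')$, so the accepted value is correct. The core seats therefore communicate reliably in pairs. They can run the protocol of Lemma 2, with all other seats counted as Byzantine.

To pass a message from processor $v$ to processor $w$, each seat of $v$ sends it to the matching seat of $w$. The seats of $w$ run the protocol of Lemma 2 on the received values and adopt the majority. If $w$ is not faulty, its core seats adopt a common value. If $v$ is not faulty either, more than $3m/5$ indices belong to both cores, so this value is correct. A message from agent $i$ to processor $i$ is handled in the same way. In the other direction, the agent takes the majority over the $m$ seats. By induction on the rounds, this emulates the auxiliary network with at most $\beta$ Byzantine processors.

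*Parameters.* The final graph does not depend on $F$. Its maximum degree is at most $C_3m$, where $C_3$ depends only on $\gamma$ and the model. Take

$$m=\lfloor\Delta/C_3\rfloor,\qquad C=1560\kappa_0C_2C_3,\qquad \Delta_0=C/\gamma.$$

For $\Delta\ge\Delta_0$ we have $m\ge\Delta/(2C_3)\ge C_2$. Hence $780\kappa_0\beta\le CF/\Delta$. The left side is an integer, so it is at most $E=\lfloor CF/\Delta\rfloor$. Also

$$2F+2E\le(1-2\gamma)n+2\gamma F<n.$$

Thus (5) holds, and Lemma 8 gives the loss and item 3.

A processor stores $O(1)$ reals besides its counters. The time, storage and message length needed to emulate one of its rounds depend only on $m_1$ and $m$. This proves items 1 and 2. ■

**Proof of Theorem 2:** Take $H=G$, and let every agent act as its own processor. Then we may take $\beta=F$, and (5) holds with $E=780\kappa F$. The only messages between agents are those of (7). Lemma 8 gives the result. ■

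**Proof of Theorem 3:** Let $I$ consist of $j$ agents of smallest degree. Their degrees add up to at most $j\Delta\le F$. Under the hypothesis of either item, $n\ge F+j$. So there is a set $A$ of $F$ agents, disjoint from $I$, that contains every neighbor of $I$ outside $I$. No edge joins $I$ to $O=V\setminus(I\cup A)$.

For item 1, suppose that $q>n-2F-j$. In a first execution, the agents of $I\cup A$ have objective $-nx$, those of $O$ have objective $x$, and everyone follows the algorithm. Declare $F$ agents of $O$ adversarial. Only $n-2F-j$ regular agents have objective $x$, so the sum over every $\Omega$ has negative slope. Hence $x_m=x_M=1$.

In a second execution, the adversaries are the agents of $A$, and they replay their messages from the first execution. All regular agents have objective $x$, so $x_m=x_M=0$.

The agents of $O$ behave identically in the two executions. Each of the $n-2F-j$ agents of $O$ that is regular in both must be exceptional in at least one. This gives $n-2F-j\le2\ell$, a contradiction.

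For item 2, let $A$ be adversarial in both executions. In the first, the agents of $I$ have objective $x$, all others have objective $-nx$, and everyone follows the algorithm. Since $q>j$, we have $x_m=x_M=1$. In the second, all regular agents have objective $x$ and $A$ replays its messages, so $x_m=x_M=0$. The agents of $I$ behave identically in both executions, and hence $j\le2\ell$.

Finally, if $n\ge2F+3j$, a loss $E<j$ would contradict item 1 with $\ell=E$ and $q=n-2F-E$. ■

## V. Numerical example

We evaluate the guaranteed interval in closed form for a quadratic estimation problem like the one in [2]. No simulation is involved.

Let $X=[0,10]$ and $f_i(x)=(x-c_i)^2$, and let $n$ be a multiple of $1000$. There are exactly $F=0.1n$ adversaries. Of the regular agents, $0.5n$ have $c_i=1$ and $0.4n$ have $c_i=9$. The solution of (2) is $41/9\approx4.556$.

- Case 1 (complete graph): the guarantee of [2] has $q=0.8n$ and $[x_m,x_M]=[4,5]$. Every agent has $n-1$ neighbors.
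- Case 2 (Theorem 1 with $\gamma=1/12$ and $\Delta=100C$): here $E=0.001n$ and $q=0.799n$, so
$$[x_m,x_M]=\left[\tfrac{3191}{799},\tfrac{3999}{799}\right]\approx[3.994,\ 5.005].$$

In Case 2 the interval is about $1.1\%$ longer and at most $0.1\%$ of the agents are exceptional, while the degree and the memory per agent stay bounded as $n$ grows. The constant $C$ from our proof is very large, so this comparison is asymptotic in $n$.

## VI. Conclusion

For scalar convex objectives in synchronous networks, the approximation bound of [2] does not require a complete graph. When the fraction of adversaries stays below $1/2$ (malicious) or $1/3$ (Byzantine) by a fixed margin, and $\Delta_0\le\Delta\le F$, the best deterministic loss over graphs of degree $\Delta$ is of order $F/\Delta$. It is attained with a number of stored and transmitted reals per agent and round that is independent of $n$. It remains open whether this loss can be attained with practical constants and one real per link, and whether the same costs are possible without synchrony.
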